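\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem*{cited}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\On}{\mathcal{O}_n}
\newcommand{\ea}{\mathsf{a}}
\newcommand{\eb}{\mathsf{b}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hard}{\mathrm{NP}\not\subseteq\mathrm{BPP}}

\title{A Worst-Case Computational Barrier for Finite-Sample Tests of\\ Causal Effects Under General Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

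\begin{abstract}
Biclique tests are valid in finite samples for any design and exposure mapping, but they discard data and call for an NP-hard search. We ask whether any other method can be general, valid, fast and efficient at once. Assuming $\hard$, the answer is no, even for experiments with balanced and uncorrelated exposures. For every valid polynomial-time procedure there are such experiments on which a simple test is valid and nearly has the local power of normal theory, while the procedure does essentially no better than a randomized Chebyshev inequality. This bound is attained for binary and for Laplace outcomes, so in these cases we identify the worst-case local power of polynomial-time inference exactly. To reach 80\% power, the number of exposed units must grow by a factor above 2.2 at level 0.05 and above 7.7 at level 0.01. With clustered exposures and level 0.01, the power of the procedure can be held to about 8\% while a valid test has power near one. Unless the polynomial hierarchy collapses, these limits persist when the best biclique decomposition, or any other checkable certificate, is supplied for free. The hard experiments are worst-case constructions with sparse null exposure graphs.
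\end{abstract}

\section{Introduction}

Under a sharp null hypothesis, finite-sample validity is computationally free. The analyst picks a statistic, imputes the missing outcomes, and reads a critical value off the design. Hypotheses about spillovers are usually not sharp, and this recipe is then unavailable. The standard remedy is to condition on focal units and assignments for which imputation is possible \citep{aronow12,athey18,basse19}.

\citet{puelz22} turned this remedy into an algorithm. Their input is the \emph{null exposure graph}, which records the assignments under which the null constrains each unit's outcome, and their test conditions on a biclique of that graph. The test is valid for every graph. It has two costs: outcomes outside the biclique are lost, and the largest biclique is NP-hard to find. They ask how much is lost and when the test can be run efficiently, and they expect progress from better graph algorithms. Later methods choose bicliques for power \citep{yanagi22}, combine conditional tests \citep{zhang21}, or avoid conditioning altogether \citep{zhong24}. Behind this work lies one question. Is there a fast procedure that is valid on every null exposure graph and about as powerful as the best valid test?

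In this paper, we show that no such procedure exists if $\hard$, and we quantify the loss. Against a local alternative with standardized effect $\mu$, normal theory gives power $\Phi(\mu-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. We prove that a polynomial-time procedure cannot guarantee more than
\begin{equation}\label{eq:Pi}
\Pi_\alpha(\mu)=\max\Big\{\E\min\{1,q(\mu+G)\}:\ q\ge0\text{ a polynomial of degree}\le2,\ \E q(G)=\alpha\Big\},
\end{equation}
where $G$ is standard normal. This holds even on experiments where normal-theory power is nearly achieved by a valid test. We call $\Pi_\alpha$ the \emph{Chebyshev envelope}, since it is the power available when only the null mean and variance of a statistic are known. Under it, the sample size needed for a given power grows like $1/\alpha$ in place of $\log(1/\alpha)$.

The result has three main features. First, it covers all procedures, conditional or not, and whatever statistic they use. The computational difficulty therefore belongs to the testing problem, and no change of method removes it. Second, for binary and Laplace outcomes the bound is exact, because an elementary test attains it. Third, under a stronger standard assumption it survives unlimited preprocessing, provided that the output of the preprocessing can be checked. In particular, a perfect biclique algorithm would not overcome it.

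Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:regular} introduces the null distributions behind the bound. Section~\ref{sec:main} gives the main results. Section~\ref{sec:app} treats clustered and spatial exposures, and Section~\ref{sec:cert} treats preprocessing. The longer proofs are in the Appendix.

\section{Overview of general-purpose tests and problem setup}\label{sec:setup}

\subsection{Setup and notation}

There are $N$ units, a list of $M$ assignments, and a known design $P$ on that list. Unit $i$ has potential outcome $Y_i(z)\in\R$ and exposure $f_i(z)$ under assignment $z$. We draw $Z\sim P$ and observe $Y(Z)$. To compare two exposures $\ea$ and $\eb$, write
\[
g_i(z)=\Ind{f_i(z)=\eb}-\Ind{f_i(z)=\ea},
\]
and call $i$ \emph{exposed} under $z$ if $g_i(z)\ne0$. The matrix $g$ is the null exposure graph with a sign on each edge. The contrast hypothesis of \citet{puelz22} is
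\[
H_0:\quad\text{there is }y\in\R^N\text{ such that }Y_i(z)=y_i\text{ whenever }g_i(z)\ne0 .
\]
We call $(g,P)$ an \emph{experiment}. A level $\alpha\in(0,1)$ is fixed throughout. A test, possibly randomized, is \emph{valid} if it rejects with probability at most $\alpha$ under every schedule of potential outcomes that satisfies $H_0$.

Our main result concerns experiments that look ideal from their first two moments.

\begin{definition}[Orthogonal experiment]
The class $\On$ consists of the experiments in which every assignment exposes exactly $n$ units, $\E g_i(Z)=0$ for all $i$, and $\E g_i(Z)g_{i'}(Z)=0$ for all $i\ne i'$.
\end{definition}

\subsection{Procedures and alternatives}

A \emph{polynomial-time procedure} is a randomized algorithm that receives the matrix $g$, the rational probabilities $P(z)$, the realized assignment, and access to the signs and binary digits of the observed outcomes. It decides whether to reject in time polynomial in the size of $(g,P)$. The polynomial may depend on all fixed parameters, including $n$ and $\alpha$. The procedure thus has time to enumerate the whole design. Our assumption $\hard$ says that NP-hard problems have no randomized polynomial-time algorithms.

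We measure power against random populations. For a law $Q$ on $\R$, \emph{alternative $Q$} draws the pairs $(Y_i(\ea),Y_i(\eb))$ independently across units and of $Z$, with $Y_i(\eb)\sim Q$ and $-Y_i(\ea)\sim Q$. An exposed unit has outcome $Y_i(f_i(z))$, and an unexposed unit has outcome zero. Given $Z$, the \emph{signed outcomes} $g_i(Z)Y_i(Z)$ of the exposed units are then i.i.d.\ from $Q$. In $\On$ we denote them by $X=(X_1,\dots,X_n)$. This model is used only for power. Validity always refers to all of $H_0$.

Call $Q$ \emph{simulable} if the first $k$ digits of a draw can be generated, up to total variation error $1/k$, in time polynomial in $k$. For local power we fix $\theta>0$ and take $Q=Q_{\theta/\sqrt n}$ from a family satisfying the following conditions.
\begin{enumerate}
\item[(A1)] $Q_0$ is symmetric with no atom at zero. The map $t\mapsto Q_t$ is differentiable in quadratic mean at $0$, with an odd score $\ell$ and Fisher information $I\in(0,\infty)$.
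\item[(A2)] For each $n$, the law $Q_{\theta/\sqrt n}$ is simulable.
\end{enumerate}
Let $\kappa=\int\ell(x)\sgn(x)\,Q_0(dx)$, so that $\kappa\le\sqrt I$. Both conditions hold in the next two examples when $\theta$ is rational.

\begin{example}[Additive spillover]
Let $Y_i(\ea)=e_i-t$ and $Y_i(\eb)=e_i+t$. For standard normal $e_i$ we have $I=1$ and $\kappa=\sqrt{2/\pi}$. For standard Laplace $e_i$ we have $I=\kappa=1$.
\end{example}

\begin{example}[Binary outcomes]
Code the outcomes as $\pm1$, with mean $-t$ under $\ea$ and $t$ under $\eb$. Then $I=\kappa=1$.
\end{example}

\subsection{Sign-flip tests and the role of sharpness}

Our benchmark is the Fisher test that treats the signs of the exposed units as independent fair coins.

\begin{definition}[Sign-flip test]
Let $\psi:\R\to\R$ be odd with finite range. A \emph{sign-flip test of nominal level $\alpha'$} rejects with probability $\phi_0(\psi(X_1),\dots,\psi(X_n))$. Here $\phi_0$ is symmetric in its arguments, and at every point its average over the $2^n$ sign changes is at most $\alpha'$.
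\end{definition}

Such a test is easy to run, but whether it is valid depends on the experiment. For a sharp null this causes no difficulty. If a nonrandomized test happens to be valid, the Fisher test that uses its rejection indicator as a statistic rejects whenever it does. So the analyst gets its power without having to establish its validity. We will see that this is impossible for general null exposure graphs.

\section{Regular laws}\label{sec:regular}

For $a,b\in\F_2^r$, let $\chi_a(b)=(-1)^{\ip ab}$.

\begin{definition}[Regular law]
A law on $\R^n$ is \emph{regular} if it is the law of $(w_1\chi_{a_1}(b),\dots,w_n\chi_{a_n}(b))$, where $w\in\R^n$ is fixed, $a_1,\dots,a_n\in\F_2^r$ are distinct and nonzero, and $b$ is uniform on $\F_2^r$.
\end{definition}

The signs here form a regular fractional factorial design of resolution at least III. They are pairwise independent but may be far from independent. Passing to the span of the $a_j$, we may always take $r=n$. Let
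\[
B_n(Q)=\sup\Big\{\int\phi\,dQ^n:\ 0\le\phi\le1,\ \int\phi\,dR\le\alpha\text{ for every regular }R\Big\}.
\]
The first proposition says that a fast procedure must pay for all regular laws, even on experiments where the sign-flip test is valid.

\begin{proposition}\label{prop:red}
Assume $\hard$. Fix $n\ge3$, a simulable $Q$, a sign-flip test of nominal level $\alpha'<\alpha$, and $\varepsilon>0$. For every polynomial-time procedure that is valid on $\On$, there are infinitely many experiments in $\On$ on which the sign-flip test is valid and the procedure has power at most $B_n(Q)+\varepsilon$.
\end{proposition}

The second says that regular laws, despite their algebraic rigidity, force the full Chebyshev penalty.

\begin{proposition}\label{prop:env}
Under (A1), $\limsup_{n\to\infty}B_n(Q_{\theta/\sqrt n})\le\Pi_\alpha(\theta\sqrt I)$.
\end{proposition}

The proofs are in Appendices~\ref{app:red} and~\ref{app:env}. For Proposition~\ref{prop:red}, we encode a constraint satisfaction problem in a null exposure graph. If the constraints are nearly satisfiable, every regular law is nearly reproduced by a mixture of null schedules. If no solution does much better than random guessing, the sign-flip test is valid. A procedure that was powerful whenever the sign-flip test is valid would tell these cases apart, which is NP-hard by a theorem of \citet{chan16}.

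For Proposition~\ref{prop:env}, we show that a normalized sum of signs under a regular law can approximate \emph{any} distribution with mean zero and variance one. The main step changes variables so that the Fourier coefficients of a function become nearly equal in size, while its distribution stays the same.

\section{Power of polynomial-time tests}\label{sec:main}

\subsection{A general test and its validity}

We first describe what can be achieved.

\begin{procedure}\label{proc}
Fix a polynomial $q$ that is feasible in \eqref{eq:Pi}, and ignore units that are never exposed.
\begin{enumerate}
\item Center the exposures: $\tilde g_i(z)=g_i(z)-|g_i(z)|\,\E g_i(Z)/\E|g_i(Z)|$.
\item Compute $v=\sum_{i,i'}|\E\tilde g_i(Z)\tilde g_{i'}(Z)|$ and $T=v^{-1/2}\sum_i\tilde g_i(Z)\sgn Y_i(Z)$, with $T=0$ if $v=0$.
\item Reject with probability $\min\{1,q(T)\}$.
\end{enumerate}
\end{procedure}

This is a randomized Chebyshev inequality, in the sense of \citet{ramdas23}, applied to a linear design-based statistic. After conservative rounding, at an arbitrarily small cost in power, it runs in polynomial time.

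\begin{theorem}\label{thm:upper}
Procedure~\ref{proc} is valid for every experiment. Under (A1), if $q$ attains $\Pi_\alpha(\theta\kappa)$, its power against $Q_{\theta/\sqrt n}$ converges to $\Pi_\alpha(\theta\kappa)$ as $n\to\infty$, uniformly over $\On$.
\end{theorem}

\begin{proof}
Under $H_0$ we have $T=v^{-1/2}\sum_i\tilde g_i(Z)\sgn y_i$, so $\E T=0$ and $\E T^2\le1$. The quadratic coefficient of $q$ is nonnegative, so $\E q(T)\le\E q(G)=\alpha$. On $\On$ we have $T=n^{-1/2}\sum_j\sgn X_j$, whose law under the alternative does not depend on the experiment. It converges to $N(\theta\kappa,1)$ by Le Cam's third lemma.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume $\hard$, (A1) and (A2). Let $\mu=\theta\sqrt I$ and $\varepsilon>0$. For all sufficiently large $n$ there is a sign-flip test with the following property. For every polynomial-time procedure that is valid on $\On$, there are infinitely many experiments in $\On$ on which, against $Q_{\theta/\sqrt n}$,
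\begin{enumerate}
\item[(i)] the sign-flip test is valid and has power at least $\Phi(\mu-z_\alpha)-\varepsilon$;
\item[(ii)] the procedure has power at most $\Pi_\alpha(\mu)+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an odd $\psi$ with finite range and $\int\psi^2dQ_0=1$, whose correlation $\varrho$ with $\ell$ is close to one. Take $\alpha'<\alpha$ close to $\alpha$. Reject when the sign-flip $p$-value of $n^{-1/2}\sum_j\psi(X_j)$ is at most $\alpha'$. Under the alternative, the statistic converges to $N(\varrho\mu,1)$ by Le Cam's third lemma. The critical value converges in probability to $z_{\alpha'}$ by Lindeberg's theorem, since $\psi$ is bounded and $n^{-1}\sum_j\psi(X_j)^2\to1$. The power therefore tends to $\Phi(\varrho\mu-z_{\alpha'})$. Now apply Propositions~\ref{prop:red} and~\ref{prop:env} with tolerance $\varepsilon/2$.
\end{proof}

When $\kappa=\sqrt I$, as for binary and Laplace outcomes, Theorems~\ref{thm:upper} and~\ref{thm:main} match. Procedure~\ref{proc} then has the best worst-case local power among all valid polynomial-time procedures. For Gaussian outcomes, that power lies between $\Pi_\alpha(\mu\sqrt{2/\pi})$ and $\Pi_\alpha(\mu)$.

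To see the size of the gap, write $q(s)=(1,s)A(1,s)^\top$ with $A$ positive semidefinite and $\operatorname{tr}A=\alpha$. The second moment matrix of $(1,\mu+G)$ has trace $2+\mu^2$, so
\[
\Pi_\alpha(\mu)\le\alpha(2+\mu^2).
\]
For a given effect, $\mu^2$ is proportional to the number of exposed units. The values needed for 80\% power are as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Level $\alpha$ & 0.05 & 0.01 & 0.001\\
\hline
$\mu^2$, normal theory & 6.18 & 10.04 & 15.46\\
$\mu^2$, polynomial time, worst case & $\ge14$ & $\ge78$ & $\ge798$\\
Ratio & $>2.2$ & $>7.7$ & $>51$\\
\hline
\end{tabular}
\end{center}

\subsection{Comparison to related work}

The hardness noted by \citet{puelz22} concerns one step of one method, and leaves open that another method avoids it. Recent lower bounds for design-based inference under interference are information-theoretic. \citet{gao26} show that no specification test has uniform power against a larger exposure model, and \citet{kandiros26} study minimax estimation. In Theorem~\ref{thm:main} the alternative is simple and the data suffice for a powerful test. The obstacle is recognizing that this test is valid.

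Computational barriers have appeared in neighboring problems. \citet{bhatta25} obtain them for model-based causal estimation under interference. \citet{chen20} observe that the worst-case risk of a given linear estimator, under a general sampling design, is NP-hard to approximate beyond a constant. \citet{hopkins19} give evidence of a related obstacle to exploiting light tails in robust mean estimation. We know of no earlier computational bound on the power of all finite-sample tests of an exposure hypothesis.

Our tools come from hardness of approximation. The principle that efficient algorithms cannot rule out pairwise independent laws is due to \citet{austrin09}, and its duality with quadratic polynomials is developed by \citet{austrin13}. Their hardness results assume the Unique Games Conjecture. \citet{chan16} removed that assumption for laws with a group structure. Proposition~\ref{prop:env} shows that this structure already suffices for the exact envelope. Our use of Gowers norms follows \citet{samo09} and \citet{green10}.

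\section{Application to clustered and spatial interference}\label{sec:app}

\subsection{Clustered exposures}

In Theorem~\ref{thm:main}, $n$ is fixed while the population grows. If units in a cluster share their exposure, the barrier also appears with far more exposed units, and it is more severe. The next result is a more direct consequence of Chan's theorem and does not need Proposition~\ref{prop:env}.

\begin{theorem}\label{thm:cluster}
Assume $\hard$. Let $K=2^r-1\ge3$ satisfy $2^{-K}<\alpha$, and let $\gamma,\varepsilon>0$. There is $\theta>0$ such that, for every polynomial-time procedure that is valid on all experiments, infinitely many experiments have the following properties.
\begin{enumerate}
\item[(i)] Every unit receives each of $\ea$ and $\eb$ with probability at least $N^{-\gamma}$, and every assignment exposes the same number $n\ge N^{1-\gamma}$ of units.
\item[(ii)] Against $Q=N(\theta/\sqrt n,1)$, some valid test has power at least $1-\varepsilon$, and the procedure has power at most $(K+1)\alpha+\varepsilon$.
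\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rest}. With $\alpha=0.01$ and $K=7$, a root-$n$ effect is almost certainly detectable, yet the procedure has power at most $0.08+\varepsilon$. As $\alpha\to0$, the smallest admissible $K$ gives a bound of order $\alpha\log(1/\alpha)$.

\subsection{Spatial exposures}

The experiments behind Theorem~\ref{thm:main} have uniform designs, and they can be written in terms of distance. Add one site for each assignment $z$, and treat a single site chosen uniformly at random. Place unit $i$ at distance $300$, $450$ or $600$ from site $z$ according as $g_i(z)$ is $1$, $0$ or $-1$. Set all other distances to $450$. This is a metric, though generally not a planar one.

Give an untreated unit exposure $\eb$ if a treated site is within distance $300$, and exposure $\ea$ if none is within $500$. These are spillover and pure-control exposures of the form used by \citet{puelz22}. They reproduce $g$, and the added sites are never exposed. So the barrier arises even for the simplest of designs.

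\section{Extension to tests with certificates}\label{sec:cert}

An analyst might spend unlimited effort on the graph before seeing the data. We call a polynomial-time procedure \emph{assisted} if it also takes a \emph{certificate} of polynomial length, chosen as a function of the experiment, and is valid whatever certificate it receives.

The biclique test with a polynomial-time statistic is an example. Its certificate is a biclique decomposition. It checks the decomposition and declines to reject if the check fails. Another example is a test tailored to the design, supplied as a circuit together with a machine-checkable proof of validity.

\begin{theorem}\label{thm:cert}
If the polynomial hierarchy does not collapse, then Theorems~\ref{thm:main} and~\ref{thm:cluster} hold for assisted procedures, with power maximized over certificates.
\end{theorem}

The proof is in Appendix~\ref{app:rest}.

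\section{Concluding remarks}

For sharp nulls, Fisher's test calibrates any statistic under any design. Under standard complexity assumptions, we have shown that exposure hypotheses admit no fast counterpart with the same efficiency. A method that improves on the Chebyshev envelope in the worst case must restrict the experiment beyond orthogonality, restrict the null outcomes, or give up finite-sample validity.

Several questions remain. First, our results are worst-case and do not imply a loss in any particular study. It would be useful to know whether a barrier persists when all exposure probabilities are bounded away from zero, or when distances are planar. Second, we have not determined the exact constant for Gaussian outcomes. Finally, biclique tests are often run on a random subsample of assignments, and an average-case version of the barrier for such graphs is open.

\appendix

\section{Proof of Proposition~\ref{prop:red}}\label{app:red}

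Fix $D\ge2$. Let $\mathcal J=\F_2^D\setminus\{0\}$ and $J=|\mathcal J|$, and let $H=\{(\ip us)_{u\in\mathcal J}:s\in\F_2^D\}$ be the Hadamard code. An \emph{instance} consists of finite sets $V_u$ for $u\in\mathcal J$, and a list of constraints $(v,b)\in\prod_uV_u\times\F_2^{\mathcal J}$, with repetitions allowed. A \emph{labeling} is a family of maps $\Lambda_u:V_u\to\F_2$. It satisfies $(v,b)$ if the word $(\Lambda_u(v_u)+b_u)_u$ lies in $H$. We use Chan's theorem for the Hadamard predicate, in the multi-player form in which he proves it.

\begin{cited}[\citealp{chan16}]
For every $D\ge2$ and every small $\delta>0$, it is NP-hard to distinguish \emph{yes-instances}, where some labeling satisfies a fraction at least $1-\delta$ of the constraints, from \emph{no-instances}, where every labeling satisfies a fraction at most $2^{D-J}+\delta$.
\end{cited}

Suppose that the exposed units of each assignment are numbered $1,\dots,n$. For a test $\phi$, let $\phi(z,x)$ be its rejection probability when the signed outcomes are $x$ and the unexposed outcomes are zero. Put $\bar\phi(x)=\E\phi(Z,x)$. The power against $Q$ is then $\int\bar\phi\,dQ^n$.

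\begin{lemma}\label{lem:red}
Fix $n\ge3$ and a sign-flip test of nominal level $\alpha'<\alpha$. For some $D$ and all sufficiently small $\delta$, there is a polynomial-time map from instances to experiments in $\On$ with uniform designs, such that:
\begin{enumerate}
\item[(a)] for a yes-instance, every valid test $\phi$ has $\int\bar\phi\,dR\le\alpha+\delta$ for every regular $R$;
\item[(b)] for a no-instance, the sign-flip test is valid.
\end{enumerate}
\end{lemma}

\begin{proof}
\noindent\underline{1. Construction.}
Take $D\ge n$. List all $n$-tuples of distinct nonzero vectors in $\F_2^n$ as $(a_{k1},\dots,a_{kn})$, $k=1,\dots,m$. An assignment consists of the following uniform and independent choices for each $k$: a constraint $(v^k,b^k)$, an injective linear map $A_k:\F_2^n\to\F_2^D$, and a vector $r_k\in\F_2^n$. For $j=1,\dots,n$, set
\[
u_{kj}=A_ka_{kj},\qquad
\omega_j=\big(u_{kj},v^k_{u_{kj}}\big)_{k\le m},\qquad
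\beta_j=\big(b^k_{u_{kj}}+\ip{a_{kj}}{r_k}\big)_{k\le m}\in\F_2^m .
\]
Write $\beta(k)$ for the $k$th entry of $\beta$. Let $[\beta]=\{\beta,\beta+\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. The units are the triples $(j,\omega_j,[\beta_j])$ that arise in this way. The assignment exposes its own $n$ triples, the $j$th with sign $(-1)^{\beta_j(1)}$. Since $n$, $m$ and $D$ are constants, the experiment has polynomial size.

Condition on the constraints and the maps $A_k$. For $j\ne j'$, the vectors $a_{kj}$ and $a_{kj'}$ are linearly independent, so $(\beta_j,\beta_{j'})$ is uniform. Adding $\mathbf 1$ to $\beta_j$ keeps the $j$th exposed unit and reverses its sign. Hence $\E g_i=0$, and $\E g_ig_{i'}=0$ for units with different first entries. Distinct units with the same first entry are never exposed together. So the experiment lies in $\On$.

\medskip\noindent\underline{2. Yes-instances.}
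Let $\Lambda$ satisfy a fraction at least $1-\delta$ of the constraints. Let $R$ be the regular law given by $w$ and the $k$th tuple. Draw $r'$ uniformly from $\F_2^n$. If $(u,v)$ is the $k$th entry of $\omega$, give unit $(j,\omega,[\beta])$ the outcome
\[
y=w_j\,\chi_{a_{kj}}(r')\,(-1)^{\beta(1)+\beta(k)+\Lambda_u(v)}
\]
when exposed, and zero otherwise. This value does not depend on the representative $\beta$, so each $r'$ defines a null schedule.

Consider an assignment whose $k$th constraint is satisfied, say $\Lambda_u(v^k_u)+b^k_u=\ip us$ for all $u$. Its signed outcomes are
\[
X_j=w_j\,\chi_{a_{kj}}(r'+r_k+A_k^\top s).
\]
Over $r'$, this vector has law $R$. Such assignments have probability at least $1-\delta$. Averaging the validity inequality over $r'$ gives $\alpha\ge\int\bar\phi\,dR-\delta$.

\medskip\noindent\underline{3. No-instances: parities are nearly unbiased.}
Let $S\subseteq\mathcal J$ be nonempty with $\sum_{u\in S}u=0$, and let $c_u:V_u\to[-1,1]$. We claim that, for a uniformly chosen constraint,
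\begin{equation}\label{eq:par}
\Big|\E\prod_{u\in S}c_u(v_u)(-1)^{b_u}\Big|\le2^J\delta .
\end{equation}
The expectation is linear in each $c_u$, so we may assume $c_u=(-1)^{\Lambda_u}$ for a labeling $\Lambda$. Adding a constant to each $\Lambda_u$ gives another labeling. Therefore the word $(\Lambda_u(v_u)+b_u)_u$ lies in any given coset of $H$ with probability at most $2^{D-J}+\delta$. The parity over $S$ is constant on cosets, and takes each value on half of the $2^{J-D}$ cosets. This proves \eqref{eq:par}.

Next, let $c_1,\dots,c_n$ take values in $[-1,1]$, and let $e_1,\dots,e_n\in\F_2^m$ be not all zero. We claim that
\begin{equation}\label{eq:eta}
\Big|\E\prod_{j=1}^nc_j(\omega_j)\chi_{e_j}(\beta_j)\Big|\le\eta:=2^{n+1-D}+\big(2^{n-D}+2^J\delta\big)^{1/2^{n-1}} .
\end{equation}
Say $e_1(k)=1$. Condition on everything except $(v,b)=(v^k,b^k)$ and $A=A_k$. The product becomes $\prod_jF_j(Aa_{kj})$, where the functions $F_j:\mathcal J\to[-1,1]$ depend on $(v,b)$ and $F_1(u)$ has the form $c_u(v_u)(-1)^{b_u}$. Set $F_j(0)=0$ and replace $A$ by a uniform linear map. Such a map fails to be injective with probability at most $2^{n-D}$, so the expectation changes by at most $2^{n+1-D}$.

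For $j\ge2$, choose a linear functional $l_j$ with $l_j(a_{k1})=1$ and $l_j(a_{kj})=0$. Let $h_2,\dots,h_n$ be independent and uniform on $\F_2^D$. Replacing $A$ by $A+\sum_{j\ge2}h_jl_j$ preserves its law. The argument of $F_1$ is now $Aa_{k1}+\sum_jh_j$, and for $j\ge2$ the argument of $F_j$ does not involve $h_j$. Applying the Cauchy--Schwarz inequality once in each $h_j$ removes $F_2,\dots,F_n$ and gives
\[
\Big|\E_A\prod_jF_j(Aa_{kj})\Big|^{2^{n-1}}\le\E_{x,h}\prod_{U\subseteq\{2,\dots,n\}}F_1\Big(x+\sum_{j\in U}h_j\Big),
\]
with $x$ uniform. This is the generalized von Neumann inequality \citep{green10}. Except with probability $2^{n-D}$, the vectors $x,h_2,\dots,h_n$ are linearly independent. The $2^{n-1}$ points on the right are then distinct and nonzero, and they sum to zero because $n\ge3$. Average over $(v,b)$, and use \eqref{eq:par} and Jensen's inequality, to obtain \eqref{eq:eta}.

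\medskip\noindent\underline{4. No-instances: validity.}
Fix a null schedule, and let $\mathcal A$ be the range of $\psi$. The variable $\xi_j=\psi(X_j)$ is a function of $(\omega_j,\beta_j)$ that changes sign when $\mathbf 1$ is added to $\beta_j$. For $x\in\mathcal A^n$, write $\Ind{\xi_j=x_j}=E_j+O_j$, where
\[
E_j=\tfrac12\big(\Ind{\xi_j=x_j}+\Ind{\xi_j=-x_j}\big),\qquad
O_j=\tfrac12\big(\Ind{\xi_j=x_j}-\Ind{\xi_j=-x_j}\big).
\]
Then $\E\prod_jE_j$ is the probability that $\xi$ equals $x$ after independent fair sign changes. Every other term of $\prod_j(E_j+O_j)$ contains some $O_j$, which has mean zero over $\beta_j\in\F_2^m$ for each $\omega_j$. Expanding each factor in the characters of $\beta_j$ and using \eqref{eq:eta}, such a term has expectation at most $2^{mn}\eta$ in absolute value. The rejection probability is therefore at most $\alpha'+|\mathcal A|^n2^{n+mn}\eta$. This is below $\alpha$ if we take $D$ large and then $\delta$ small.
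\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Apply Lemma~\ref{lem:red} with $\delta\le\alpha\varepsilon/2$, and let $\phi$ be the test run by the procedure. For a yes-instance, $\alpha\bar\phi/(\alpha+\delta)$ is feasible in the definition of $B_n(Q)$. The power is therefore at most $B_n(Q)+\varepsilon/2$. If the proposition failed, the power would exceed $B_n(Q)+\varepsilon$ for all sufficiently large no-instances. Since $Q$ is simulable, we can estimate the power to within $\varepsilon/5$, with high probability, by running the procedure on a constant number of simulated data sets. This would solve an NP-hard problem in randomized polynomial time.
\end{proof}

\section{Proof of Proposition~\ref{prop:env}}\label{app:env}

\subsection{Sums under regular laws}

We view a function $F=\sum_a\hat F(a)\chi_a$ on $\F_2^r$ as a random variable under the uniform law. Its \emph{spectrum} is $\{a:\hat F(a)\ne0\}$. In this subsection $d$ is fixed, $n=n_1+\dots+n_d\to\infty$, and each $n_s/n$ has a positive limit.

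\begin{lemma}[Flattening]\label{lem:flat}
Let $F_1,\dots,F_d$ have mean zero, variance one and disjoint spectra, and let $\varepsilon>0$. For all large $n$ there are functions $F'_1,\dots,F'_d$ on some $\F_2^{r'}$ with the same joint law, disjoint sets $S_s$ of $n_s$ nonzero vectors, and signs $\sigma_a$, such that
\[
\Big\|F'_s-n_s^{-1/2}\sum_{a\in S_s}\sigma_a\chi_a\Big\|_2\le\varepsilon,\qquad s=1,\dots,d .
\]
\end{lemma}

\begin{proof}
For any map $p$ from a binary vector space to $\F_2^r$, the substitution $F_s(b)\mapsto F_s(b+p(x))$ preserves the joint law. The new coefficient at $(a,a')$ is $\hat F_s(a)\,\widehat{\chi_a\circ p}(a')$. We call these the \emph{children} of $\hat F_s(a)$. Their squares sum to $\hat F_s(a)^2$, and the spectra remain disjoint and avoid zero. We use two substitutions, both built from bent functions \citep{mcfarland73}.

\medskip\noindent\underline{1. Uniform splitting.}
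For any $k\ge r$, let $p(x,x')$ be the image of the field product $xx'\in\F_{2^k}$ under a linear surjection onto $\F_2^r$. For $a\ne0$, the bilinear form $\ip a{p(x,x')}$ is nondegenerate. Hence every child equals $\pm2^{-k}$ times its parent.

\medskip\noindent\underline{2. Targeted splitting.}
Given $a_0\ne0$ and $h:\F_2^3\to\F_2$, choose $e$ with $\ip{a_0}e=1$ and set
\[
p(x,x'_1,x'_2,x'_3)=h(x)e+x_1x'_1+x_2x'_2+x_3x'_3,\qquad x\in\F_2^3,\quad x'_i\in a_0^\perp .
\]
Then $\chi_{a_0}\circ p=(-1)^{h(x)}$. If $a\notin\{0,a_0\}$, the functional $\ip a\cdot$ is nonzero on $a_0^\perp$, so the $x''_i=\ip a{x'_i}$ are independent linear coordinates. In that case $\chi_a\circ p=(-1)^{\ip aeh(x)+\ip x{x''}}$. Averaging first over $x''$ shows that all its nonzero coefficients are $\pm1/8$, whatever $h$ is.

In a \emph{round}, we choose a function $h_a$ for every $a$ in the current spectra, and add the corresponding maps $p$ on disjoint sets of variables. Each coefficient is then split according to the coefficients of its own $(-1)^{h_a}$, and further split by a power of $1/8$ common to all. Apart from this common factor, we have three options:
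\begin{itemize}
\item $h_a=0$ leaves the magnitude unchanged;
\item $h_a=x_1x_2$ halves it;
\item $h_a=x_1x_2x_3$ multiplies it by $3/4$ on a fraction $9/16$ of the squared mass, and by $1/4$ on the rest.
\end{itemize}

\noindent\underline{3. Aligning magnitudes up to powers of two.}
Fix a small $\eta>0$. Call a nonzero coefficient $c$ of the $s$th function \emph{good} if $\log_2(\sqrt{n_s}|c|)$ is within $\eta$ of an integer, and call that integer its \emph{level}. Run rounds that use $h_a=0$ for good coefficients and $h_a=x_1x_2x_3$ for the others. Nonzero children of good coefficients are good.

Since $\log_23$ is irrational, there is $k_0=k_0(\eta)$ such that its first $k_0$ multiples are $\eta$-dense modulo one. So in any $k_0$ consecutive rounds, at least a fraction $(9/16)^{k_0}$ of the remaining squared mass becomes good. After a number of rounds depending only on $\eta$, good coefficients carry squared mass at least $1-\eta$ in each function. From now on we track only these coefficients and their descendants.

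\medskip\noindent\underline{4. Equalizing the levels.}
Run rounds that use $h_a=x_1x_2$ for tracked coefficients above the lowest level, and $h_a=0$ for all others. Each round reduces the range of the levels by one. Eventually they share a single level $k$.

Step 3 has finitely many possible results, independently of $n$, and the ratios $n_s/n_{s'}$ are bounded. Hence the number of rounds in Step 4 and the final dimension are bounded, and $k=\frac12\log_2n-O(1)$. For large $n$, $k$ exceeds the dimension, so we may apply uniform splitting with this $k$. Every tracked coefficient of the $s$th function now satisfies $2^{-\eta}\le\sqrt{n_s}|c|\le2^\eta$, and there are $n_s(1+O(\eta))$ of them.

Let $F'_s$ be the resulting functions. Round the tracked coefficients to $\pm n_s^{-1/2}$ and drop the rest. Then delete, or add on fresh variables, $O(\eta n_s)$ characters to leave exactly $n_s$. The total $L^2$ error is $O(\sqrt\eta)$.
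\end{proof}

\begin{lemma}\label{lem:sums}
Let $S$ have mean zero and variance at most one, and let $w\in\R^d$ be a unit vector with positive entries. Split the $n$ coordinates into blocks of sizes $n_s$. There are mixtures of regular laws on $\{\pm1\}^n$ under which the block sums, divided by $\sqrt{n_s}$, converge jointly in distribution to $wS+G^\perp$. Here $G^\perp\sim N(0,\mathrm{Id}-ww^\top)$ is independent of $S$.
\end{lemma}

\begin{proof}
The set of attainable limits is weakly closed and closed under finite mixtures. It contains the law of every tuple $(F_1,\dots,F_d)$ as in Lemma~\ref{lem:flat}.

Moving a vanishing mass to two distant symmetric points, we may assume that $S$ has variance one. Averaging its quantile function over $2^r$ equal cells and rescaling, we may assume that $S$ is a function $F$ on $\F_2^r$. By uniform splitting, we may make $\max_a|\hat F(a)|$ as small as we like without changing the law of $F$.

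Assign each $a$ in the spectrum independently to block $s$ with probability $w_s^2$, and set $F_s=w_s^{-1}\sum_{a\text{ in block }s}\hat F(a)\chi_a$. For fixed $b$, the vector $(F_s(b))_s$ is a sum of independent, uniformly small terms. Its mean is $wF(b)$ and its covariance is $\mathrm{Id}-ww^\top$. As $\max_a|\hat F(a)|\to0$, Lindeberg's theorem applies uniformly in $b$, so $(F_s)_s$ converges in distribution to $wS+G^\perp$. Also $\|F_s\|_2\to1$ in probability. Discarding the rare allocations with an empty block and normalizing the $F_s$, we obtain the target as a limit of finite mixtures of attainable laws.
\end{proof}

\subsection{A least favorable law}

The next lemma is an instance of the classical duality for moment problems \citep{isii62}. We write $\Phi'$ for the standard normal density.

\begin{lemma}\label{lem:dual}
There are $\lambda>0$, a function $0\le m(s)\le\Phi'(s-\mu)$, and a law $\nu$ with mean zero and variance at most one, such that $\lambda\nu(ds)\ge m(s)\,ds$ and
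\[
\lambda\alpha+\int\{\Phi'(s-\mu)-m(s)\}\,ds=\Pi_\alpha(\mu).
\]
\end{lemma}

\begin{proof}
The feasible set in \eqref{eq:Pi} is compact and convex. Let $q^*$ be a maximizer, and put $m(s)=\Phi'(s-\mu)\Ind{q^*(s)<1}$ and $\lambda=\alpha^{-1}\int q^*m$. The displayed identity is immediate. Since $0<\alpha<1$, we have $\lambda>0$ and the set $\{q^*=1\}$ is finite.

Differentiating the objective from $q^*$ toward a feasible $q$ gives $\int(q-q^*)m\le0$. By scaling, $\int qm\le\lambda\E q(G)$ for every nonnegative $q$ of degree at most two. Set $c_k=\E G^k-\lambda^{-1}\int s^km(s)\,ds$. Taking $q$ to be the square of an affine function gives $c_0,c_2\ge0$ and $c_1^2\le c_0c_2$. Let $\nu$ be $\lambda^{-1}m(s)\,ds$ plus, if $c_0>0$, an atom of mass $c_0$ at $c_1/c_0$. It has mass one, mean zero and second moment at most one.
\end{proof}

\subsection{Completing the proof}

Let $\mu=\theta\sqrt I$, and take $\lambda,m,\nu$ from Lemma~\ref{lem:dual}. Fix $\rho\in(0,1)$, and let $\nu_\rho$ be the density of $\rho S+\sqrt{1-\rho^2}\,G$, with $S\sim\nu$ independent of $G$. Choose an odd $\psi$ with $\int\psi^2dQ_0=1$ that takes the nonzero values $\pm c_1,\dots,\pm c_d$ away from the origin, where $c_s>0$ and $\pi_s=Q_0(|\psi|=c_s)>0$. Its correlation $\varrho$ with $\ell$ can be made arbitrarily close to one. Put $w_s=c_s\sqrt{\pi_s}$, so that $w$ is a unit vector.

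Write $X_j=\sigma_jW_j$ with $\sigma_j=\sgn\psi(X_j)$. Under $Q_0^n$, the $\sigma_j$ are independent fair signs, independent of $W$. Block $s$ consists of the $n_s$ indices with $\psi(W_j)=c_s$, and $n_s/n\to\pi_s$ almost surely. Let $U_s=n_s^{-1/2}\sum_{j\text{ in block }s}\sigma_j$. Then
\[
T_n:=n^{-1/2}\sum_j\psi(X_j)=w^\top U+o_P(1).
\]

\noindent\underline{1. The null mixture.}
Define a law $R_n$ for $X$ as follows. Draw $W$ as under $Q_0^n$. Given the blocks, draw signs from a mixture of regular laws whose vector $\Xi$ of normalized block sums is as close as possible, up to $1/n$, to $wS+G^\perp$ in Prokhorov distance. If a block is empty, use independent signs. By Lemma~\ref{lem:sums}, this distance tends to zero almost surely. Now flip each sign independently with probability $(1-\rho)/2$, and permute the signs uniformly within blocks. Call the result $\sigma$, and set $X_j=\sigma_jW_j$. Fixed sign changes, permutations and rescalings preserve regularity, so $R_n$ is a mixture of regular laws.

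\medskip\noindent\underline{2. Its likelihood ratio.}
Given $W$ and the signs before flipping, the $U_s$ are independent, with means $\rho\Xi_s$ and variance $1-\rho^2$. The local limit theorem for sums of independent Bernoulli variables \citep[Chapter VII]{petrov75} states that $\frac12\sqrt{n_s}\Pr(U_s=u)$ differs from the $N(\rho\Xi_s,1-\rho^2)$ density at $u$ by $o(1)$. The error is uniform over lattice points $u$ and over the initial signs, since every success probability is $(1\pm\rho)/2$. The same statement with $\rho=0$ applies under $Q_0^n$.

Under both $R_n$ and $Q_0^n$, the vector $\sigma$ is uniform given $W$ and $U$. Hence $r_n=dR_n/dQ_0^n$ is the ratio of the two conditional probabilities of $U$. Averaging over $\Xi$, this ratio converges, uniformly for $U$ in compact sets, to the ratio of two densities on $\R^d$. The numerator has density $\nu_\rho$ along $w$ and is independently standard normal on $w^\perp$. The denominator is standard normal. Since $U$ is tight under $Q_0^n$,
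\[
r_n=\nu_\rho(T_n)/\Phi'(T_n)+o_P(1).
\]

\noindent\underline{3. The power bound.}
Let $L_n$ be the density of the part of $Q^n_{\theta/\sqrt n}$ that is absolutely continuous with respect to $Q_0^n$. By local asymptotic normality \citep[Theorem 7.2]{vdv98} and the central limit theorem, $(L_n,T_n)$ converges in distribution under $Q_0^n$ to $(e^{\mu G'-\mu^2/2},G)$. Here $(G',G)$ is standard bivariate normal with correlation $\varrho$. The limit of $L_n$ has mean one, so the $L_n$ are uniformly integrable and the singular mass tends to zero.

Every $\phi$ that is feasible for $B_n$ satisfies $\int\phi\,r_n\,dQ_0^n\le\alpha$. Moreover, $\phi L_n\le\lambda\phi r_n+(L_n-\lambda r_n)_+$, and the last term is at most $L_n$. Therefore
\begin{align*}
\limsup_nB_n(Q_{\theta/\sqrt n})
&\le\lambda\alpha+\E\big(e^{\mu G'-\mu^2/2}-\lambda\nu_\rho(G)/\Phi'(G)\big)_+\\
&\le\lambda\alpha+e^{-\mu^2/2}\,\E\big|e^{\mu G'}-e^{\mu G}\big|+\int\big(\Phi'(s-\mu)-\lambda\nu_\rho(s)\big)_+ds .
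\end{align*}
The middle term vanishes as $\varrho\to1$. Let $m_\rho$ be obtained from $m$ by the smoothing that takes $\nu$ to $\nu_\rho$. Then $\lambda\nu_\rho\ge m_\rho$, and $m_\rho\to m$ in $L^1$ as $\rho\to1$. In the limit, the bound is at most $\lambda\alpha+\int\{\Phi'(s-\mu)-m(s)\}\,ds=\Pi_\alpha(\mu)$. \qed

\section{Proofs of Theorems~\ref{thm:cluster} and~\ref{thm:cert}}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Apply Lemma~\ref{lem:red} with $K$ exposed units and the test that rejects when all $K$ signed outcomes are positive. Its nominal level is $2^{-K}<\alpha$. Each unit receives each exposure with probability at least $1/M$. Replace every unit by a cluster of $L$ copies, where $L$ is the least perfect square that is at least $M^{1/\gamma}$. The new experiment has polynomial size, $n=KL$, and $1/M\ge N^{-\gamma}$. Summing the exposure probabilities gives $n\ge N^{1-\gamma}$, so (i) holds. Take $\theta=\theta_0\sqrt K$, where $\theta_0$ is a positive integer with $\Phi(\theta_0)^K\ge1-\varepsilon$.

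Cluster totals of a null schedule form a null schedule of the original experiment. So for a no-instance, it is valid to reject when all $K$ signed cluster totals are positive. This test has power $\Phi(\theta_0)^K$.

For a yes-instance, Step 2 of Lemma~\ref{lem:red} applies unchanged with vectors $w_j\in\R^L$ of cluster outcomes. Let $a_1,\dots,a_K$ be the nonzero vectors of $\F_2^r$, and draw all entries of the $w_j$ independently from $Q$. All $K$ characters equal one with probability $1/(K+1)$. The resulting mixture is therefore at least $Q^n/(K+1)$ as a measure, and every valid test has power at most $(K+1)(\alpha+\delta)$. Take $\delta\le\varepsilon/\{2(K+1)\}$ and conclude by simulation, as in Proposition~\ref{prop:red}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
In both reductions, the power bound for yes-instances holds for every valid test, and hence for every certificate. If the theorem failed, every sufficiently large no-instance would have a certificate whose power exceeds that bound by a fixed amount. A randomized verifier could confirm this by simulation. This would give $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, and $\mathrm{coNP}\subseteq\mathrm{AM}$ implies that the polynomial hierarchy collapses \citep{boppana87}.
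\end{proof}

\end{document}
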